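\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Cp}{\bar{\mathbb{C}}^+}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Partial detectability and generalized functional observers\\ for linear descriptor systems with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jaiswal, Berger, and Tomar characterized partial detectability of delay-free descriptor systems by a rank test on the closed right half-plane. We extend their theorem to arbitrary rectangular linear descriptor systems with $d$ constant delays. We work with smooth trajectories, which is no restriction when $d=0$. For any fixed coefficient matrices, the test is necessary and sufficient for all commensurate delays, and for all delay vectors outside a set of Hausdorff dimension at most $d-1$. This bound is attained for every $d\ge2$. For all delays, the test gives the exact exponential decay rate. For commensurate delays we also characterize the existence of generalized functional estimators and observers with a fixed lag. Without delays no lag is needed. With derivatives taken in the sense of distributions, this settles the observer existence problem left open by those authors.
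\end{abstract}

\noindent\textbf{Keywords:} Descriptor systems, Time delays, Partial detectability, Rank criterion, Generalized functional observer

\section{Introduction}\label{intro}
Let $d\ge0$, $\tau_0=0$, and $\tau=(\tau_1,\dots,\tau_d)\in(0,\infty)^d$. The systems studied in this paper are
\begin{subequations}\label{sys}
\begin{align}
\sum_{j=0}^dE_j\dot x(t-\tau_j)&=\sum_{j=0}^d\big(A_jx(t-\tau_j)+B_ju(t-\tau_j)\big),\label{sysa}\\
y(t)&=\sum_{j=0}^d\big(C_jx(t-\tau_j)+D_ju(t-\tau_j)\big),\label{sysb}\\
z(t)&=Kx(t),
\end{align}
\end{subequations}
with $E_j,A_j\in\R^{m\times n}$, $B_j\in\R^{m\times k}$, $C_j\in\R^{p\times n}$, $D_j\in\R^{p\times k}$, and $K\in\R^{r\times n}$. The matrices are arbitrary. Thus \eqref{sys} may have too few or too many equations, and it may be of retarded, neutral, or advanced type. Higher derivatives and delayed functionals are covered by enlarging $x$. The signal $v=(u^\top,y^\top)^\top$ is measured and $z$ is to be estimated. The behavior $\mathscr B$ is the set of all $C^\infty$ solutions $(x,u,y,z)$ on $\R$. The delays are \emph{commensurate} if they are integer multiples of one number $\theta>0$, which is always so for $d\le1$.

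For $d=0$, Jaiswal, Berger, and Tomar \cite[Thm.~1]{JBT}, building on \cite{Berger}, proved that $v$ determines $z$ asymptotically exactly when a rank equation holds on the closed right half-plane. They showed that this property, partial detectability, is necessary for the existence of a generalized functional observer. They also gave a sufficient condition, and left an exact one open. Later delay-free work treats observers and estimators without derivatives \cite{JBTode,JBTcausal}, rank tests under unknown inputs \cite{Darouach}, and minimal orders \cite{Fernando}. With delays, there are designs of functional observers \cite{Trinh}, sufficient conditions for functional observability of descriptor systems \cite{BZ}, spectral stability tests under structural assumptions \cite{Du}, and an algebraic theory of commensurate behaviors \cite{GL}. We know of no earlier necessary and sufficient test for partial detectability of \eqref{sys}.

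Delays raise two difficulties. There is no Kronecker form, and infinitely many modes may approach the imaginary axis, so that the decay of each mode need not imply the decay of each trajectory. Our contributions are as follows.
\begin{enumerate}
\item The rank test remains exact for all commensurate delays and for Lebesgue almost all delays. The exceptional set has Hausdorff dimension at most $d-1$ (Theorem~\ref{thm:main}). The case $d=0$ is \cite[Thm.~1]{JBT}, and there we also find the least number of blocks the test needs.
\item For every delay vector, the test gives the exact exponential decay rate (Theorem~\ref{thm:rate}).
\item For every $d\ge2$, the exceptional set can be residual and of dimension exactly $d-1$ (Theorem~\ref{thm:sharp}).
\item For commensurate delays, one equation characterizes the existence of a generalized functional observer with a fixed lag (Theorem~\ref{thm:obs}). For $d=0$ we obtain an observer of the form used in \cite{JBT}, which answers the question posed there (Corollary~\ref{cor:obs}).
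\end{enumerate}

Several tools come from elsewhere: the Carleman transform of a mean-periodic function \cite{Kahane}, division estimates of Ehrenpreis type \cite{Ehr}, the principle that polynomial resolvent bounds make smooth orbits decay \cite{BEPS}, and the splitting of a polynomial by reflection in the torus, cf.\ \cite{AMS}. Liouville numbers are a known obstruction for convolution equations \cite{PM}. The central step here is to show that, for almost all delays, the modes seen in $z$ lie symmetrically in a thin region around the imaginary axis. If they are all stable, that region must therefore contain none of them.

Section~\ref{prelim} supplies the analytic and algebraic tools. Section~\ref{main} treats partial detectability and Section~\ref{cases} specializes the results. Observers are constructed in Section~\ref{design}, an example follows in Section~\ref{example}, and Section~\ref{conc} lists what remains open.

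We write $\Cp=\{\RE\lambda\ge0\}$, $\CC^-=\{\RE\lambda<0\}$, $\mathbb T$ for the unit circle, and $\partial=d/dt$. The normal rank of an entire matrix function is its maximal rank. A minor of size zero equals $1$, and the distance to the empty set is $\infty$.

\section{Preliminaries}\label{prelim}
A \emph{symbol} is the Laplace transform $f$ of a real distribution with compact support, and $f(\partial)$ denotes convolution with that distribution. The map $f\mapsto f(\partial)$ respects sums and products, and $f(\partial)e^{\lambda t}=f(\lambda)e^{\lambda t}$. The symbol is \emph{causal} if the support lies in $[0,\infty)$. A \emph{quasi-polynomial} is a symbol $\sum_j\pi_j(s)e^{-\theta_js}$ with $\pi_j\in\R[s]$ and $\theta_j\in\R$.

\begin{lemma}\label{lem:div}
Let $\Delta(s)=\pi_0(s)+\sum_{j\ge1}\pi_j(s)e^{-\theta_js}$ be a quasi-polynomial with $\pi_0\ne0$ and $\theta_j>0$. There are $c>0$ and $h\in\mathbb N_0$ such that
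\[
|g(s_0)|\le c\,\delta^{-h}\sup_{|s-s_0|<\delta}|\Delta(s)g(s)|
\]
for all $s_0\in\CC$, $\delta\in(0,1]$, and $g$ holomorphic on $|s-s_0|<\delta$.
\end{lemma}

\begin{proof}
All translates $f=\Delta(s_0+\cdot)$ lie in the solution space of one monic linear differential equation with constant coefficients, of order $h+1$ say. Let $f_i$ be the Taylor coefficients at $0$. On that space, $\|f\|=\max_{i\le h}|f_i|$ and $\sum_i|f_i|$ are norms, so $\sum_i|f_i|\le c_1\|f\|$. Translation does not change the leading coefficient of $\pi_0$, so $\|f\|\ge c_0>0$ for all $s_0$.

Put $\eta=\max_{i\le h}|f_i|\delta^i\ge\delta^h\|f\|$ and $\psi(s)=f(\delta s)/\eta$. Then $|\psi|\le h+1+c_1$ on the unit disc, and one of the first $h+1$ Taylor coefficients of $\psi$ has modulus $1$. Since $\eta\ge c_0\delta^h$, it suffices to prove $|g(0)|\le c_2\sup|\psi g|$ on the unit disc, uniformly over such $\psi$.

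If this failed, there would be sequences with $|g_j(0)|=1$ and $\sup|\psi_jg_j|\to0$. By Montel's theorem, a subsequence of $\psi_j$ converges locally uniformly, and its limit is not identically zero. Choose a circle about $0$ on which the limit has no zeros. Along the subsequence, $g_j\to0$ uniformly on that circle, which contradicts the maximum principle.
\end{proof}

We use two published facts about semialgebraic sets.

\begin{lemma}\label{lem:semi}
\begin{enumerate}
\item[(a)] \cite[Sec.~2.6]{BCR} Let $F_1,F_2\ge0$ be continuous semialgebraic functions on a closed semialgebraic set, with $F_1^{-1}(0)\subseteq F_2^{-1}(0)$. Then $F_2(\xi)^a\le c(1+\|\xi\|)^aF_1(\xi)$ for some $a,c>0$.
\item[(b)] \cite[Ch.~5]{YC} Let $V$ be semialgebraic of dimension at most $d-1$. Its intersection with a ball of fixed radius can be covered by $c\varepsilon^{1-d}$ balls of radius $\varepsilon\in(0,1]$, where $c$ depends neither on $\varepsilon$ nor on the center of the given ball.
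\end{enumerate}
\end{lemma}

Let $\mathcal R_d=\R[s,\zeta_1^{\pm1},\dots,\zeta_d^{\pm1}]$, a unique factorization domain. For $f\in\mathcal R_d$ put
\[
f^\tau(s)=f(s,e^{-\tau_1s},\dots,e^{-\tau_ds}).
\]

\begin{lemma}\label{lem:metric}
Let $d\ge1$, and let finitely many $f_i\in\mathcal R_d$ have greatest common divisor $1$. For every $\tau\in(0,\infty)^d$ outside a set of Hausdorff dimension at most $d-1$, there is $a>0$ such that
\begin{equation}\label{lower}
\max_i|f_i^\tau(\ii\omega)|\ge|\omega|^{-a}\quad\text{for all real $\omega$ of sufficiently large modulus.}
\end{equation}
If $d=1$, this holds for every $\tau$.
\end{lemma}

\begin{proof}
If $d=1$, Gauss's lemma shows that the $f_i$ are coprime in the principal ideal domain $\R(s)[\zeta_1^{\pm1}]$. Hence $\sum g_if_i$ is a nonzero polynomial in $s$ for some $g_i\in\mathcal R_1$. The $g_i^\tau$ grow at most polynomially on the imaginary axis, and \eqref{lower} follows.

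Let $d\ge2$. By conjugation it suffices to treat $\omega>0$. On $\R\times\mathbb T^d\subset\R^{1+2d}$ consider the polynomial function $F(\omega,\zeta)=\sum_i|f_i(\ii\omega,\zeta)|^2$ and its zero set $V$.

We claim that $\dim V\le d-1$. Otherwise $V$ contains a real analytic manifold of dimension $d$. The holomorphic functions $f_i(\ii\omega,e^{\ii\phi_1},\dots,e^{\ii\phi_d})$ then vanish on a $d$-dimensional real analytic submanifold of $\R^{d+1}$, and so on its local complexification. Thus the common zeros of the $f_i$ in $\CC\times(\CC\setminus\{0\})^d$ contain a complex hypersurface. This yields a common factor over $\CC$, and hence over $\R$, a contradiction.

Fix $\bar\tau\in\mathbb N$. For integers $j\ge2$ and $b\ge1$ put $\varepsilon=j^{-b}$ and
\[
\mathcal X_{j,b}=\{\tau\in(0,\bar\tau]^d:\ \dist((\omega,e^{-\ii\omega\tau}),V)<\varepsilon\text{ for some }\omega\in[j,j+1]\},
\]
where the exponential is taken entrywise. By Lemma~\ref{lem:semi}(b), the set $V\cap\{j-1\le\omega\le j+2\}$ is covered by $O(\varepsilon^{1-d})$ balls of radius $\varepsilon$ with centers in that set. If $\tau\in\mathcal X_{j,b}$, then some center $(\omega',\zeta')$ lies within $2\varepsilon$ of $(\omega,e^{-\ii\omega\tau})$. Therefore
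\[
|e^{-\ii\omega'\tau_i}-\zeta_i'|\le2(1+\bar\tau)\varepsilon,\qquad i=1,\dots,d.
\]
Since $1\le\omega'\le j+2$, this confines each $\tau_i$ to $O(j)$ intervals of length $O(\varepsilon)$. So $\mathcal X_{j,b}$ is covered by $O(j^d\varepsilon^{1-d})$ cubes of side $O(\varepsilon)$.

Let $\sigma>d-1$. For large $b$ the series $\sum_jj^{d-b(\sigma-d+1)}$ converges, so $\limsup_j\mathcal X_{j,b}$ has $\sigma$-dimensional Hausdorff measure zero. Hence $\bigcap_b\limsup_j\mathcal X_{j,b}$ has dimension at most $d-1$. For any other $\tau\in(0,\bar\tau]^d$ there is $b$ with $\dist((\omega,e^{-\ii\omega\tau}),V)\ge\omega^{-b}$ for all large $\omega$. Lemma~\ref{lem:semi}(a), with $F_1=F$ and $F_2=\min\{1,\dist(\cdot,V)\}$, then gives \eqref{lower}. Finally, take the union of the exceptional sets over $\bar\tau$.
\end{proof}

For commensurate delays, let $\mathcal H$ be the ring of entire functions of the form $f(s,e^{-\theta s})/\pi(s)$ with $f\in\mathcal R_1$ and $0\ne\pi\in\R[s]$. If $d=0$, we take $\mathcal H=\R[s]$, for which the next lemma is classical.

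\begin{lemma}[{\cite[Ch.~3]{GL}}]\label{lem:H}
The elements of $\mathcal H$ are symbols. A quotient of two of them that is entire belongs to $\mathcal H$. The ring $\mathcal H$ is a B\'ezout domain, and every matrix over $\mathcal H$ equals $USV^{-1}$ with $U,V$ invertible over $\mathcal H$ and $S$ rectangular diagonal.
\end{lemma}

\section{Partial detectability}\label{main}
We carry the definition in \cite{JBT} over to \eqref{sys}.

\begin{definition}\label{def:pd}
System \eqref{sys} is \emph{partially detectable} if any two trajectories in $\mathscr B$ with the same $u$ and $y$ have functionals $z_1,z_2$ with $\lim_{t\to\infty}(z_1(t)-z_2(t))=0$.
\end{definition}

Equations \eqref{sysa}--\eqref{sysb} read $P(\partial)x=Q(\partial)v$, where
\[
P(s)=\sum_{j=0}^d\begin{bmatrix}sE_j-A_j\\-C_j\end{bmatrix}e^{-\tau_js},\qquad
Q(s)=\begin{bmatrix}\sum_jB_je^{-\tau_js}&0\\ \sum_jD_je^{-\tau_js}&-I_p\end{bmatrix}.
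\]
Call a smooth $x$ \emph{hidden} if $P(\partial)x=0$. Partial detectability means that $Kx(t)\to0$ for all hidden $x$. Since $P$ is real, we may admit complex-valued $x$.

For $l\ge1$ and $\lambda\in\CC$, put $P_i=P^{(i)}(\lambda)/i!$ and
\[
\mathcal G_l(\lambda)=\begin{bmatrix}P_0\\P_1&P_0\\ \vdots&\ddots&\ddots\\P_{l-1}&\cdots&P_1&P_0\end{bmatrix},\qquad
\mathcal G_{l,K}(\lambda)=\begin{bmatrix}\mathcal G_l(\lambda)\\ \begin{matrix}0&\cdots&0&K\end{matrix}\end{bmatrix}.
\]
Let $\mathcal W^l_\lambda\subseteq\CC^n$ consist of the last block components of the vectors in $\ker\mathcal G_l(\lambda)$. The rank equation to be tested is
\begin{equation}\label{rank}
\rank\mathcal G_l(\lambda)=\rank\mathcal G_{l,K}(\lambda).
\end{equation}
Finally, set $\nu=(n+1)\binom{n+d}{d}-1$. For $d=0$ we have $\nu=n$, the matrices are those of \cite{JBT}, and $(\mathcal W^l_\lambda)_l$ is the Wong sequence used there.

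\begin{theorem}\label{thm:main}
Fix the coefficient matrices in \eqref{sys}. There is a set $\mathcal X\subset(0,\infty)^d$, containing no commensurate vector and of Hausdorff dimension at most $d-1$ (empty if $d\le1$), such that for $\tau\notin\mathcal X$ the following are equivalent:
\begin{enumerate}
\item[(a)] System \eqref{sys} is partially detectable.
\item[(b)] Equation \eqref{rank} with $l=\nu$ holds for all $\lambda\in\Cp$.
\item[(c)] $\mathcal W^\nu_\lambda\subseteq\ker K$ for all $\lambda\in\Cp$.
\end{enumerate}
The implications (a)$\Rightarrow$(b)$\Leftrightarrow$(c) hold for every $\tau$.
\end{theorem}

\begin{theorem}\label{thm:rate}
Let $\tau$ be arbitrary, and let $\alpha\in[-\infty,\infty]$ be the supremum of $\RE\lambda$ over all $\lambda$ at which \eqref{rank} with $l=\nu$ fails. If $\beta>\alpha$, then $e^{-\beta t}Kx(t)\to0$ for every hidden $x$. If $\beta<\alpha$, then $e^{-\beta t}Kx(t)$ is unbounded on $[0,\infty)$ for some hidden $x$.
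\end{theorem}

The proofs rest on two lemmas. A \emph{$\lambda$-mode} is a hidden trajectory of the form $e^{\lambda t}$ times a vector polynomial, and its degree is that of the polynomial. The \emph{visible spectrum} is
\[
\Lambda=\{\lambda\in\CC:\ Kx\not\equiv0\text{ for some $\lambda$-mode }x\}.
\]
Let $\rho$ and $\rho_K$ be the normal ranks of $P$ and $\left[\begin{smallmatrix}P\\K\end{smallmatrix}\right]$. Near $\lambda$ we have the local Smith form $P=USV^{-1}$. Here $U,V$ are holomorphic and invertible, and the nonzero entries of $S$ are $S_{ii}=(s-\lambda)^{\kappa_i}$, $i\le\rho$. Put $\kappa(\lambda)=\max\{1,\kappa_1,\dots,\kappa_\rho\}$.

\begin{lemma}\label{lem:local}
Let $\lambda\in\CC$.
\begin{enumerate}
\item[(a)] We have $\kappa(\lambda)\le\nu$. Equation \eqref{rank} holds if, and only if, $Kx\equiv0$ for all $\lambda$-modes $x$ of degree less than $l$.
\item[(b)] For a matrix $L$ of symbols, $L(\partial)$ annihilates all $\lambda$-modes if, and only if, $L=XP$ near $\lambda$ for some holomorphic $X$.
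\item[(c)] If $\rho_K>\rho$, then $\Lambda=\CC$, and for each $l\ge1$ equation \eqref{rank} fails outside a discrete set.
\item[(d)] If $\rho_K=\rho$ and $l\ge\kappa(\lambda)$, then the functional $Kx$ of any $\lambda$-mode is also that of a $\lambda$-mode of degree less than $l$. Hence \eqref{rank} holds if, and only if, $\lambda\notin\Lambda$.
\item[(e)] If $\rho_K=\rho$, then $\lambda\notin\Lambda$ if, and only if, the least vanishing order at $\lambda$ of the $\rho\times\rho$ minors is the same for $P$ and for $\left[\begin{smallmatrix}P\\K\end{smallmatrix}\right]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A nonzero $\rho\times\rho$ minor of $P$ vanishes at $\lambda$ to order at least $\sum_{i\le\rho}\kappa_i$. It is a combination of functions $s^ie^{-\vartheta s}$ with $i\le n$, where $\vartheta$ is a sum of at most $n$ delays. There are at most $\binom{n+d}{d}$ such sums. So the minor solves a monic linear differential equation of order at most $\nu+1$, and it has no zero of order greater than $\nu$.

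For $\xi(s)=\sum_i\xi_i(s-\lambda)^i$ holomorphic near $\lambda$, put
\[
x_\xi(t)=\Res_{s=\lambda}\frac{e^{st}\xi(s)}{(s-\lambda)^l}=e^{\lambda t}\sum_{i=0}^{l-1}\xi_{l-1-i}\frac{t^i}{i!}.
\]
Then $L(\partial)x_\xi=x_{L\xi}$. Thus $x_\xi$ is hidden exactly when $\ord_\lambda(P\xi)\ge l$, that is, when $(\xi_0,\dots,\xi_{l-1})\in\ker\mathcal G_l(\lambda)$. So \eqref{rank} says that $Kx(0)=0$ for all $\lambda$-modes of degree less than $l$. These modes form a shift-invariant space, which proves (a).

(b) Write $\xi=V\eta$, and set $\kappa_i=\infty$ for $i>\rho$. Then $x_\xi$ is hidden exactly when $\ord_\lambda\eta_i\ge l-\kappa_i$ for all $i$. Let $L_i$ be the columns of $LV$. It follows that $L(\partial)$ annihilates the modes of degree less than $l$ exactly when $\ord_\lambda L_i\ge\min\{l,\kappa_i\}$ for all $i$. This holds for every $l$ exactly when $LV$ is a holomorphic left multiple of $S$.

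(c) A local identity $K=XP$ would force $\rho_K=\rho$, so $\Lambda=\CC$ by (b). Outside a discrete set we have $\ker P(\lambda)\not\subseteq\ker K$, which gives a mode of degree zero with $Kx\not\equiv0$.

(d) The columns of $KV$ with index $i>\rho$ vanish. So we may set $\eta_i=0$ for $i>\rho$ without changing $Kx_\xi$. Then $\xi(s)(s-\lambda)^{-l}$ has a pole of order at most $\kappa(\lambda)$, whatever value of $l$ was used to represent the mode. The new mode therefore has degree less than $\kappa(\lambda)$.

(e) The least order of the minors is unchanged by invertible holomorphic row and column operations. If $K=XP$ near $\lambda$, row operations remove $K$. Otherwise some entry in a column $i\le\rho$ of $KV$ has order less than $\kappa_i$. Replacing row $i$ of $S$ by the row of that entry yields a minor of order less than $\sum_{j\le\rho}\kappa_j$.
\end{proof}

The next lemma passes from modes to all hidden trajectories.

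\begin{lemma}\label{lem:decay}
Let $\tau$ be arbitrary and $\beta\in\R$. Suppose that for some $c\in(0,1]$ and $a\ge0$,
\begin{equation}\label{gap}
\dist(s,\Lambda)\ge c(1+|s|)^{-a}\quad\text{whenever }\RE s\ge\beta.
\end{equation}
Then $e^{-\beta t}Kx(t)\to0$ as $t\to\infty$ for every hidden $x$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}(c), $\rho_K=\rho$. Linear algebra over the fraction field of the quasi-polynomials gives a quasi-polynomial $\Delta\neq0$ and quasi-polynomial matrices $Y,\Theta$ such that
\[
\Delta K=YP,\qquad\Theta P=0,\qquad\ker\Theta(s)=\im P(s)\ \text{ outside a discrete set.}
\]
After multiplying $\Delta$ and $Y$ by an exponential, we may assume that $\Delta$ is as in Lemma~\ref{lem:div}. Let $x$ be hidden and $z=Kx$, so that $\Delta(\partial)z=0$. Define
\[
(I_sx)(t)=\int_0^te^{s(t-t')}x(t')\,dt',\qquad Z_x(s)=\frac{(\Delta(\partial)I_sz)(0)}{\Delta(s)}.
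\]
The numerator is entire in $s$.

\emph{Step 1: $Z_x$ has no poles outside $\Lambda$.} Since $(\partial-s)I_sx=x$, we have $(\partial-s)P(\partial)I_sx=0$. Hence $P(\partial)I_sx=b(s)e^{st}$ with $b$ entire. Applying $\Theta(\partial)$ gives $\Theta(s)b(s)=0$, so $b(s)\in\im P(s)$ outside a discrete set. Applying $Y(\partial)$ gives
\begin{equation}\label{exp}
(\Delta(\partial)I_sz)(t)=Y(s)b(s)e^{st}=\Delta(s)Z_x(s)e^{st}.
\end{equation}
Near $\lambda\notin\Lambda$, Lemma~\ref{lem:local}(b) gives $K=XP$, so $(Y-\Delta X)P=0$. It follows that $(Y-\Delta X)b=0$. Thus $Z_x=Xb$ is holomorphic near $\lambda$.

\emph{Step 2: a polynomial bound.} For fixed $\vartheta\ge0$, the function
\[
(I_sz)(-\vartheta)=-\int_{-\vartheta}^0e^{-s(\vartheta+t')}z(t')\,dt'
\]
is bounded on $\RE s\ge\beta-1$. Because $\partial I_sz=sI_sz+z$, the numerator of $Z_x$ is $O((1+|s|)^{\max_j\deg\pi_j})$ on that half-plane. Apply Lemma~\ref{lem:div} to the entries of $Z_x$, on discs of radius $c(1+|s|)^{-a}$. This gives
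\begin{equation}\label{poly}
\|Z_x(s)\|\le c_x(1+|s|)^\gamma\quad\text{for }\RE s\ge\beta,
\end{equation}
with an exponent $\gamma\ge0$ that does not depend on $x$.

\emph{Step 3: inversion.} The shift $x_t=x(\cdot+t)$ and the derivative $\dot x$ are hidden, and
\[
I_sx_t=(I_sx)(\cdot+t)-e^{s\,\cdot}(I_sx)(t),\qquad I_s\dot x=sI_sx+x-e^{s\,\cdot}x(0).
\]
Together with \eqref{exp} and $\Delta(\partial)z=0$, these identities yield
\begin{equation}\label{rules}
Z_{x_t}(s)=e^{st}Z_x(s)-(I_sz)(t),\qquad Z_{\dot x}(s)=sZ_x(s)-z(0).
\end{equation}
Choose $\sigma>\beta$ and an integer $j\ge\gamma+2$. Put $\tilde x=(\sigma-\partial)^jx$ and fix $t\ge0$. Iterating the second rule in \eqref{rules} gives
\[
\frac{Z_{\tilde x_t}(s)}{(\sigma-s)^j}=Z_{x_t}(s)+\sum_{i=0}^{j-1}\frac{((\sigma-\partial)^iz)(t)}{(\sigma-s)^{i+1}}.
\]
On $\RE s\ge\beta$ this function is $O(|s|^{-2})$ by \eqref{poly}. Its only possible pole there is $\sigma$, with residue $-z(t)$. Closing the contour to the right and using the first rule in \eqref{rules}, we obtain
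\[
z(t)=\frac1{2\pi\ii}\int_{\beta-\ii\infty}^{\beta+\ii\infty}\frac{e^{st}Z_{\tilde x}(s)-(I_sK\tilde x)(t)}{(\sigma-s)^j}\,ds.
\]
The function $s\mapsto(I_sK\tilde x)(t)$ is entire and bounded on $\RE s\le\beta$. Closing the contour to the left shows that it contributes zero. Therefore
\[
e^{-\beta t}z(t)=\frac1{2\pi}\int_\R e^{\ii\omega t}\frac{Z_{\tilde x}(\beta+\ii\omega)}{(\sigma-\beta-\ii\omega)^j}\,d\omega,\qquad t\ge0.
\]
The integral converges absolutely by \eqref{poly}, so it tends to zero by the Riemann--Lebesgue lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(b)$\Leftrightarrow$(c): Both say that $[0\ \cdots\ 0\ K]$ vanishes on $\ker\mathcal G_\nu(\lambda)$ for all $\lambda\in\Cp$.

(a)$\Rightarrow$(b): If \eqref{rank} fails at $\lambda\in\Cp$, Lemma~\ref{lem:local}(a) gives a mode for which $Kx$ is $e^{\lambda t}$ times a nonzero polynomial. This does not tend to zero.

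(b)$\Rightarrow$(a): Let $\mathcal X$ be the set of all $\tau$ for which this implication fails. The rationally dependent $\tau$ lie in countably many hyperplanes. To bound the dimension of $\mathcal X$, we may therefore assume that $\tau_1,\dots,\tau_d$ are rationally independent, so that $f\mapsto f^\tau$ is injective. Write $P=\tilde P^\tau$, where the matrix $\tilde P$ over $\mathcal R_d$ does not depend on $\tau$. By (b) and Lemma~\ref{lem:local}(a),(c),(d),
\[
\rho_K=\rho=\rank\tilde P\quad\text{and}\quad\Lambda\subseteq\CC^-.
\]

Let $g_1$ and $g_2$ be the greatest common divisors of the $\rho\times\rho$ minors of $\tilde P$ and of $\left[\begin{smallmatrix}\tilde P\\K\end{smallmatrix}\right]$, respectively. Then $g=g_1/g_2\in\mathcal R_d$. The ring $\mathcal R_d$ has the involution $f^*(s,\zeta)=f(-s,\zeta_1^{-1},\dots,\zeta_d^{-1})$, which satisfies $(f^*)^\tau(s)=f^\tau(-s)$. Write $g=g_0f$ with $g_0=\gcd(g,g^*)$. Then $g_0^*$ is a unit multiple of $g_0$, and $f,f^*$ are coprime. Apply Lemma~\ref{lem:metric} to three families, none of which depends on $\tau$:
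\begin{itemize}
\item the $\rho\times\rho$ minors of $\tilde P$, divided by $g_1$;
\item the $\rho\times\rho$ minors of $\left[\begin{smallmatrix}\tilde P\\K\end{smallmatrix}\right]$, divided by $g_2$;
\item the pair $f,f^*$.
\end{itemize}
Let $\tau$ lie outside the three exceptional sets. Since $|(f^*)^\tau(\ii\omega)|=|f^\tau(\ii\omega)|$, the bound \eqref{lower} holds for $f$ alone. Derivatives of quasi-polynomials grow at most polynomially on $|\RE s|\le1$. Hence, for sufficiently large $a\ge2$, the region
\[
\Omega=\{s\in\CC:\ |\IM s|\ge a,\ |\RE s|\le|\IM s|^{-a}\}
\]
contains no zero of $f^\tau$ and no common zero of either of the first two families.

At $\lambda\in\Omega$, the two least orders in Lemma~\ref{lem:local}(e) are therefore $\ord_\lambda g_1^\tau$ and $\ord_\lambda g_2^\tau$. It follows that
\[
\Lambda\cap\Omega=\{\lambda\in\Omega:g^\tau(\lambda)=0\}=\{\lambda\in\Omega:g_0^\tau(\lambda)=0\}.
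\]
The last set is invariant under $\lambda\mapsto-\bar\lambda$, because $g_0$ is real and $g_0^*$ is a unit multiple of $g_0$. It is also contained in $\CC^-$. Hence it is empty.

The set $\Lambda$ lies among the zeros of a nonzero minor, so it has finitely many points in any bounded set. Thus $-\RE\lambda\ge c(1+|\lambda|)^{-a}$ for all $\lambda\in\Lambda$ and some $c>0$. If $\RE s\ge0$, $\lambda\in\Lambda$, and $|s-\lambda|\le1$, then $|s-\lambda|\ge c(2+|s|)^{-a}$. So \eqref{gap} holds with $\beta=0$ and a smaller constant, and Lemma~\ref{lem:decay} gives (a). This proves the bound on the dimension of $\mathcal X$.

If the delays are multiples of $\theta$, write $P=\tilde P^\theta$ with $\tilde P$ over $\mathcal R_1$ and repeat the argument. Lemma~\ref{lem:metric} has no exceptional set in this case, so $\tau\notin\mathcal X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
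If $\beta>\alpha$, Lemma~\ref{lem:local} gives $\rho_K=\rho$ and $\Lambda\subseteq\{\RE\lambda\le\alpha\}$. So Lemma~\ref{lem:decay} applies with $a=0$. If $\beta<\alpha$, take a $\lambda$-mode with $\RE\lambda>\beta$ and $Kx\not\equiv0$.
\end{proof}

The exceptional set in Theorem~\ref{thm:main} cannot be removed, and the bound on its dimension cannot be lowered.

\begin{theorem}\label{thm:sharp}
For every $d\ge2$ there are coefficient matrices with $n=2$ and a residual set of delay vectors, of Hausdorff dimension $d-1$, for which condition (b) of Theorem~\ref{thm:main} holds but $Kx$ is unbounded on $[0,\infty)$ for some hidden $x$.
\end{theorem}

\begin{proof}
Let $\varphi(s)=2+e^{-\tau_1s}+e^{-\tau_2s}$ and consider
\[
\varphi(\partial)x_1=x_2,\qquad\varphi(\partial)x_2=0,\qquad y=0,\qquad z=x_1.
\]
The other delays have zero coefficients. Let $\mathcal L$ be the set of irrational $\chi>0$ such that for every $b\in\mathbb N$ there are odd integers $n_1\ge3$ and $n_2$ with $|n_1\chi-n_2|<n_1^{-b}$. Quotients of odd integers are dense, so $\mathcal L$ is a dense $G_\delta$ set. Hence $\{\tau:\tau_2/\tau_1\in\mathcal L\}$ is residual. It contains a relatively open part of a hyperplane, so its dimension is at least $d-1$. By Theorem~\ref{thm:main}, equality follows once the two asserted properties are proved. Rescaling time, we take $\tau_1=1$ and $\tau_2=\chi\in\mathcal L$.

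A zero of $\varphi$ in $\Cp$ would require $e^{-s}=e^{-\chi s}=-1$, which is impossible for irrational $\chi$. So $\mathcal G_\nu(\lambda)$ has full column rank on $\Cp$, and (b) holds.

With $\varepsilon=n_1\chi-n_2$ we have $\varphi(\ii\pi n_1+s)=2-e^{-s}-e^{-\ii\pi\varepsilon}e^{-\chi s}$. At $\varepsilon=0$ the right-hand side has the simple zero $s=0$. By the implicit function theorem, for large $b$ the function $\varphi$ has a zero $\lambda\in\CC^-$ with $|\lambda-\ii\pi n_1|\le c_1n_1^{-b}$. The trajectory $x=(te^{\lambda t},\varphi'(\lambda)e^{\lambda t})$ is hidden, and
\[
\sup_{t\ge0}|Kx(t)|=\frac1{e|\RE\lambda|}\ge\frac{n_1^b}{ec_1}.
\]
Suppose that $Kx$ were bounded on $[0,\infty)$ for all hidden $x$. The hidden trajectories form a closed subspace of the Fr\'echet space $C^\infty(\R;\CC^2)$. By the Banach--Steinhaus theorem there would be $c_2,j$ with $\sup_{t\ge0}|Kx(t)|\le c_2\|x\|_{C^j[-j,j]}$ on that subspace. For the trajectories above this gives $n_1^b\le c_3n_1^j$, with $c_3$ independent of $b$. Since $n_1\ge3$, this fails for large $b$.
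\end{proof}

\begin{remark}\label{rem:class}
The proof of Lemma~\ref{lem:decay} uses $P(\partial)x=0$ only on a half-line $[-t_0,\infty)$, with $t_0$ determined by $Y$ and $\Theta$. By a time shift, the decay statements in Theorems~\ref{thm:main} and~\ref{thm:rate} also hold for smooth solutions on any right half-line. Some regularity is needed when $d\ge1$. The equation $x(t)=\frac12x(t-1)$ has locally integrable solutions that are essentially unbounded on every half-line, and neutral equations with all roots in $\CC^-$ can have unbounded solutions \cite{Brumley}.
\end{remark}

\begin{remark}\label{rem:blocks}
By Lemma~\ref{lem:local}(c),(d), the number $\nu$ in Theorem~\ref{thm:main} may be replaced by any $l\ge\max_{\lambda\in\Cp}\kappa(\lambda)$. No bound depending only on $n$ is possible. Let $\phi(s)=1-e^{-s}$ and consider $\phi(\partial)^{l+1}x_1=0$, $x_2=\phi(\partial)^lx_1$, $y=0$, $z=x_2$. Nonzero modes occur only at the zeros of $\phi$, and $\phi(\partial)^l$ annihilates those of degree less than $l$. So the test with $l$ blocks is passed. Yet $x_1=t^l$ gives $z\equiv l!$.
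\end{remark}

\section{Particular cases}\label{cases}
\subsection{Descriptor systems without delays}
Let $d=0$ and $P(s)=s\mathcal E-\mathcal A$. In \cite{JBT}, trajectories are only locally integrable. The resulting notion of partial detectability agrees with ours. Indeed, if Definition~\ref{def:pd} holds, then $\rho_K=\rho$, so $\Delta K=YP$ with polynomial $\Delta\ne0$ and $Y$. The functionals of smooth hidden trajectories then form a finite-dimensional space. By mollification, the functional of a locally integrable solution of $P(\partial)x=0$ is an $L^1_{\mathrm{loc}}$ limit of elements of that space, and so belongs to it. The converse is immediate. Thus Theorem~\ref{thm:main} contains \cite[Thm.~1]{JBT}.

It also shortens the test. Take the quasi-Kronecker form of $P$ as in \cite[Lem.~1]{JBT}, with an underdetermined block, a block $sI-J_f$, a nilpotent block, and an overdetermined block. Let $l_*$ be the size of the largest Jordan block of $J_f$ with eigenvalue in $\Cp$, or $1$ if there is none. By Remark~\ref{rem:blocks}, $l_*$ blocks suffice, even if the underdetermined part keeps the Wong sequence growing beyond that step.

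No $l$ with $1\le l<l_*$ works for all $K$. To see this, choose a real $K$ whose complex kernel is the conjugation-invariant space $\sum_{\lambda\in\Cp}\mathcal W^l_\lambda$. It passes the test with $l$ blocks. The $J_f$-component of its kernel is $\bigoplus_{\lambda\in\Cp}\ker(\lambda I-J_f)^l$, which misses a generalized eigenvector with eigenvalue in $\Cp$. So the system is not partially detectable.

\subsection{Detectability of descriptor systems with delays}
Let $K=I_n$. The leading coefficient of a $\lambda$-mode lies in $\ker P(\lambda)$, so condition (b) of Theorem~\ref{thm:main} becomes the Hautus test
\[
\rank P(\lambda)=n\quad\text{for all }\lambda\in\Cp.
\]
This test therefore characterizes detectability of smooth trajectories for all commensurate delays and for almost all delays. The decay need not be exponential. For $\dot x(t)+\dot x(t-1)=-x(t)$, $y=0$, the roots satisfy $e^{-s}=-1-1/s$. None lies in $\Cp$, but by Rouch\'e's theorem there are roots $(2j+1)\pi\ii+o(1)$ as $j\to\infty$. So Theorem~\ref{thm:main} gives decay, although $\alpha=0$ in Theorem~\ref{thm:rate}.

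\section{Observer design}\label{design}
In this section the delays are commensurate. We consider systems
\begin{equation}\label{obs}
G(\partial)w=H(\partial)v,\qquad\hat z=Rw+M(\partial)v,
\end{equation}
where $R$ is constant and the entries of $G,H,M$ are causal elements of $\mathcal H$. They may involve derivatives, point delays, and distributed delays.

\begin{definition}\label{def:obs}
System \eqref{obs} is a \emph{generalized functional estimator with lag $T\ge0$} if, for each trajectory in $\mathscr B$, it has a smooth solution, and for all its smooth solutions the error $e(t)=\hat z(t)-z(t-T)$ tends to zero as $t\to\infty$. It is a \emph{generalized functional observer with lag $T$} if, in addition, $e(0)=0$ implies $e\equiv0$.
\end{definition}

For $T=0$ these are the two requirements of \cite[Def.~3]{JBT}. With delays a lag cannot always be avoided: take $x$ unconstrained, $y(t)=x(t-1)$, and $z=x$. Define
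\[
\mu(\lambda)=\rank\begin{bmatrix}\mathcal G_\nu(\lambda)\\I_\nu\otimes K\end{bmatrix}-\rank\mathcal G_\nu(\lambda).
\]

\begin{theorem}\label{thm:obs}
Let the delays in \eqref{sys} be commensurate.
\begin{enumerate}
\item[(a)] A generalized functional estimator with some lag exists if, and only if, \eqref{sys} is partially detectable.
\item[(b)] A generalized functional observer with some lag exists if, and only if,
\begin{equation}\label{match}
\sum_{\lambda\in\CC}\mu(\lambda)=\dim\sum_{\lambda\in\CC^-}K\mathcal W^\nu_\lambda.
\end{equation}
In that case one can take $G(s)=sI_q-N$, where $q\le r$ is the common value in \eqref{match} and $N$ is Hurwitz.
\end{enumerate}
If $d=0$, one can take $T=0$ in both statements.
\end{theorem}

\begin{proof}
Let $\mathcal Z_\lambda$ be the space of functionals $Kx$ of $\lambda$-modes of degree less than $\nu$, and let $\mathcal Z=\bigoplus_\lambda\mathcal Z_\lambda$. The formula for $x_\xi$ in the proof of Lemma~\ref{lem:local} shows that $\dim\mathcal Z_\lambda=\mu(\lambda)$, and that evaluation at $0$ maps $\mathcal Z_\lambda$ onto $K\mathcal W^\nu_\lambda$. Hence \eqref{match} is equivalent to
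\begin{equation}\label{match2}
\mathcal Z_\lambda=\{0\}\text{ for all }\lambda\in\Cp,\quad\text{and evaluation at $0$ is injective on }\mathcal Z.
\end{equation}

\emph{Necessity.} For a hidden $x$, take $v=0$ and $w=0$. Then $e(t)=-Kx(t-T)$. So an estimator forces partial detectability. For an observer, shift invariance shows further that $Kx(0)=0$ implies $Kx\equiv0$. Applying this to real and imaginary parts gives \eqref{match2}.

For sufficiency, use Lemma~\ref{lem:H} to write $P=USV^{-1}$ over $\mathcal H$, with nonzero diagonal entries $\delta_1,\dots,\delta_\rho$. If $L$ is a matrix over $\mathcal H$ with $L=XP$ near $\lambda$ and $X$ holomorphic, then $LV=XUS$. Hence $LV=[L_1\ \cdots\ L_\rho\ 0]$, each $L_i/\delta_i$ is holomorphic at $\lambda$, and
\begin{equation}\label{factor}
L=[L_1/\delta_1\ \cdots\ L_\rho/\delta_\rho\ 0]\,U^{-1}P.
\end{equation}

\emph{Sufficiency in (a).} We have $\Lambda\subseteq\CC^-$. Take $L=K$. By Lemma~\ref{lem:local}(b), the quotients in \eqref{factor} have poles only in $\Lambda$. Write each entry in lowest terms. As $\mathcal H$ is a B\'ezout domain, numerator and denominator have no common zero. So the product $g$ of all denominators vanishes only in $\CC^-$, and $gK=YP$ with $Y$ over $\mathcal H$. Multiplying both by a power of $e^{-\theta s}$ if necessary, we make $g$ causal.

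Choose a multiple $T\ge0$ of $\theta$ such that $H=e^{-Ts}YQ$ is causal, and put $G=gI_r$, $R=I_r$, $M=0$. Then $w=z(\cdot-T)$ solves \eqref{obs}, and each component $e_i$ of any error satisfies $g(\partial)e_i=0$.

It remains to show that $e_i(t)\to0$. Write $g=f/\pi$ with $f$ a quasi-polynomial and $\pi$ a polynomial, and consider the auxiliary system
\[
f(\partial)x_1=0,\qquad x_2=\pi(\partial)x_1,\qquad y=0,\qquad z=x_2.
\]
After shifting the first equation and adding the derivatives of $x_1$ as variables, it has the form \eqref{sys} with commensurate delays. Since $\pi(\partial)$ maps $C^\infty$ onto itself, its hidden functionals are exactly the smooth solutions of $g(\partial)e_i=0$. Its visible spectrum therefore consists of zeros of $g$, which lie in $\CC^-$. Theorem~\ref{thm:main} gives $e_i(t)\to0$.

\emph{Sufficiency in (b).} The space $\mathcal Z$ has finite dimension $q$. By Lemma~\ref{lem:local}(c),(d), we have $\rho_K=\rho$, and $\mathcal Z$ contains the functionals of all modes. It is invariant under differentiation and conjugation. By \eqref{match2}, its real elements are therefore the functions $Re^{Nt}w_0$, $w_0\in\R^q$, for some Hurwitz matrix $N$ and some injective $R\in\R^{r\times q}$. Let $R^+$ be a left inverse of $R$ and put
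\[
L(s)=\begin{bmatrix}(sI-N)R^+\\I-RR^+\end{bmatrix}K.
\]
Then $L(\partial)$ annihilates all modes. By Lemma~\ref{lem:local}(b), the quotients in \eqref{factor} are entire, so they belong to $\mathcal H$. Thus $L=XP$ with $X$ over $\mathcal H$. Choose a multiple $T\ge0$ of $\theta$ such that $\left[\begin{smallmatrix}H\\M\end{smallmatrix}\right]=e^{-Ts}XQ$ is causal.

For any trajectory in $\mathscr B$, the function $w_*=R^+z(\cdot-T)$ satisfies
\begin{equation}\label{track}
\dot w_*=Nw_*+H(\partial)v,\qquad z(\cdot-T)=Rw_*+M(\partial)v.
\end{equation}
So \eqref{obs} with $G=sI-N$ is solvable, and every solution has error $e(t)=Re^{Nt}(w(0)-w_*(0))$. This tends to zero. If $e(0)=0$, then $e\equiv0$, because $R$ is injective.

For $d=0$ all symbols above are polynomials, and hence causal, so $T=0$ is admissible.
\end{proof}

We now return to the question in \cite{JBT}. There $d=0$, trajectories are locally integrable, and observers have the form
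\begin{equation}\label{obs0}
\dot w=Nw+H_0v,\qquad\hat z=Rw+\sum_iM_iv^{(i)}
\end{equation}
with constant matrices. Since $v$ need not be differentiable, we read the finite sum as a distribution and require it to be locally integrable. The value $e(0)$ refers to the continuous representative of the error.

Let $\mathcal F$ be the coefficient matrix of the equations $\mathcal E\xi_{i+1}=\mathcal A\xi_i$, $i=0,\dots,n$, in the unknowns $\xi_0,\dots,\xi_{n+1}$, and let $\Pi_i$ select $\xi_i$. Let $K_f$ be the part of $K$ acting on the block $sI-J_f$ of the quasi-Kronecker form.

\begin{corollary}\label{cor:obs}
Let $d=0$. With the conventions above, the following are equivalent:
\begin{enumerate}
\item[(a)] There is a generalized functional observer \eqref{obs0} in the sense of \cite[Def.~3]{JBT}.
\item[(b)] The system is partially detectable and $\rank\left[\begin{smallmatrix}K_f\\K_fJ_f\end{smallmatrix}\right]=\rank K_f$.
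\item[(c)] The system is partially detectable and $\rank\left[\begin{smallmatrix}\mathcal F\\K\Pi_0\\K\Pi_1\end{smallmatrix}\right]=\rank\left[\begin{smallmatrix}\mathcal F\\K\Pi_0\end{smallmatrix}\right]$.
\end{enumerate}
The observer can then be chosen of order $\rank K_f$.
\end{corollary}

\begin{proof}
Under partial detectability, $K$ vanishes on the underdetermined block \cite[Lem.~4]{JBT}. The nilpotent and overdetermined components of a hidden trajectory are zero. So $\mathcal Z$ consists of the functions $K_fe^{J_ft}\xi$. Evaluation at $0$ is injective on this space exactly when $\ker K_f$ is $J_f$-invariant. Thus (b) is equivalent to \eqref{match2}, and then $q=\rank K_f$.

(b)$\Leftrightarrow$(c): Consider a vector in $\ker\mathcal F$. In the nilpotent block, $\xi_i=J_\sigma\xi_{i+1}$ with $J_\sigma^n=0$, so $\xi_0=\xi_1=0$. In the overdetermined block, the equations can be written as $\xi_{i+1}=A'\xi_i$, $C'\xi_i=0$ with $(A',C')$ observable, so again $\xi_0=\xi_1=0$. Hence the pairs $(K\xi_0,K\xi_1)$ are exactly the pairs $(K_f\xi,K_fJ_f\xi)$.

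(a)$\Rightarrow$(b): The necessity argument in Theorem~\ref{thm:obs} applies unchanged.

(b)$\Rightarrow$(a): Take the polynomial matrices $H,M$ from \eqref{track} and divide: $H(s)=(sI-N)H_1(s)+H_0$ with $H_0$ constant. Define $\sum_iM_is^i=M(s)+RH_1(s)$. Since \eqref{track} comes from the polynomial identity $L=XP$, it holds in the sense of distributions for all locally integrable trajectories. The distribution $\bar w=w_*-H_1(\partial)v$ then satisfies $\dot{\bar w}=N\bar w+H_0v$, so it is locally absolutely continuous. Moreover, $\sum_iM_iv^{(i)}=z-R\bar w$ is locally integrable. Every solution of \eqref{obs0} has error $Re^{Nt}(w(0)-\bar w(0))$ almost everywhere, and both observer properties follow.
\end{proof}

\begin{remark}
Corollary~\ref{cor:obs} identifies the class called $\Sigma_2$ in \cite{JBT}. The sufficient condition of \cite[Thm.~3]{JBT} also involves the overdetermined block and a stabilizing gain. Neither plays a role in the exact condition.
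\end{remark}

\section{Illustrative example}\label{example}
Let $\phi(s)=1-e^{-s}$ and $h\in\{1,2\}$. Consider the rectangular system
\[
\dot x_1=x_2,\qquad\dot x_3=-x_3+\phi(\partial)^hx_1+u,\qquad y=\phi(\partial)x_2,\qquad z=x_3,
\]
for which
\[
P(s)=\begin{bmatrix}s&-1&0\\-\phi^h&0&s+1\\0&-\phi&0\end{bmatrix}.
\]
Every smooth $1$-periodic $x_1$ gives a hidden trajectory $(x_1,\dot x_1,0)$, so the system is not detectable.

For $h=1$, the test with one block is passed on $\Cp$, because $\lambda\phi(\lambda)=0$ implies $\phi(\lambda)=0$. The test with two blocks fails at $\lambda=0$, as the mode $x=(t,1,1)$ shows. The system is not partially detectable.

For $h=2$, we have $(s+1)K=XP$ with the entire row $X=[\,\phi^2/s\ \ \ 1\ \ -\phi/s\,]$. Hence $\mathcal Z$ is spanned by $e^{-t}$, and both sides of \eqref{match} equal $1$. The construction in Theorem~\ref{thm:obs} gives the observer
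\[
\dot w(t)=-w(t)+u(t)+\int_{t-1}^ty(t')\,dt',\qquad\hat z=w.
\]
It has lag zero and error $e(t)=\exp(-t)\,e(0)$.

\section{Conclusion}\label{conc}
For smooth trajectories, the rank test for partial detectability extends to every linear descriptor system with commensurate delays. For arbitrary delays it is exact outside a set of dimension at most $d-1$, and this bound is sharp. The exponential version has no exceptions. For commensurate delays we have also characterized the existence of generalized functional observers with a lag, which includes the delay-free problem posed in \cite{JBT}. We have not obtained a criterion for non-exponential decay on the exceptional set, nor a construction of observers for incommensurate delays.

\end{document}
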